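\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\CL}{\operatorname{CL}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\fb}{\mathfrak b}

\title{Subcubic Non-Redundancy of the Exceptional\\ Arity-5 Symmetric Boolean CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

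\begin{document}
\maketitle

\begin{abstract}
The non-redundancy $\NRD_n(R)$ of a relation $R$ is the largest number of $R$-constraints on $n$ variables none of which follows from the others. Sharma and Velusamy (2026) determined its growth for all symmetric Boolean predicates of arity at most $5$, with two exceptions up to bit-flip symmetry. These are the arity-$5$ predicates accepting the Hamming weights $\{0,2,3\}$ and $\{1,2,4\}$, for which they proved bounds of $\Omega(n^2)$ and $O(n^3)$.

In this paper we improve the upper bound to $O(n^{13/5})$ for both predicates. The same bound holds for chain length, and a deterministic polynomial-time algorithm reduces every instance to an equivalent subinstance of this size. In particular, the exponent certified by $t$-balancedness is not always the true exponent of a symmetric predicate. We do not improve the quadratic lower bound, so the exact growth remains open.

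The proof writes each predicate as a cubic equation modulo $9$ whose reduction modulo $3$ is quadratic. After a random set of variables is sampled, the quadratic equations let us rewrite most of the cubic terms inside a small space. We also observe that an equation of the same form in arity $7$ has non-redundancy $\Theta(n^3)$, although the universal-cube criterion certifies only $\Omega(n^2)$ for it.
\end{abstract}

\tableofcontents

\section{Introduction}

An instance of the constraint satisfaction problem $\CSP(R)$, for a relation $R\subseteq\{0,1\}^r$, is a collection of constraints on $n$ Boolean variables. Each constraint requires an $r$-tuple of literals or constants to take a value in $R$. An instance can have $\Theta(n^r)$ distinct constraints, but for many relations far fewer are needed to describe its satisfying assignments. This paper concerns how many are needed for two particular relations.

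\paragraph{Symmetric Boolean CSPs.}
A relation is \emph{symmetric} if it is invariant under permutations of its coordinates. It is then described by the set $\W(R)\subseteq\{0,\dots,r\}$ of Hamming weights that it accepts. The relations studied here have arity $5$ and are given by
\[
\W(R_{023})=\{0,2,3\}\qquad\text{and}\qquad \W(R_{124})=\{1,2,4\}.
\]

\paragraph{Non-redundancy and chain length.}
An instance is \emph{non-redundant} if none of its constraints is implied by the remaining ones. A sequence of constraints is a \emph{chain} if none is implied by those before it. We write $\NRD_n(R)$ and $\CL_n(R)$ for the maximum sizes of a non-redundant instance and of a chain on $n$ variables. Both parameters are due to Bessiere, Carbonnel, and Katsirelos~\cite{BCK20}. Every ordering of a non-redundant instance is a chain, so $\NRD_n(R)\le\CL_n(R)$. The two can differ asymptotically, as shown in~\cite{BGP26b} for a relation over a three-element domain.

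\paragraph{Connections to other problems.}
Non-redundancy is the worst-case size of a smallest equivalent subinstance. Whether a subinstance of that size can always be found efficiently is a separate question, studied in kernelization~\cite{JP19,CJP20,Car22}. Non-redundancy also controls approximate sparsification~\cite{BG25} and the space needed to decide satisfiability in a stream~\cite{SV26a}. Chain length bounds the number of partial membership queries needed to learn an instance, up to a logarithmic factor~\cite{BCK20}.

\paragraph{The low-arity classification.}
Sharma and Velusamy~\cite{SV26b} attach two integers to a relation $R$. The first, $u(R)$, is the least $t$ for which $R$ is \emph{$t$-balanced}. Equivalently, each rejected tuple is separated from $R$ by a polynomial of degree at most $t$ over some ring. The second, $\ell(R)$, is the exponent certified by Carbonnel's universal-cube criterion~\cite{Car22}, which detects when $R$ defines the relation $\OR_k$. They satisfy
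\[
\Omega(n^{\ell(R)})\le\NRD_n(R)\le O(n^{u(R)}).
\]
The main theorem of~\cite{SV26b} shows that $\ell(R)=u(R)$ for all non-trivial symmetric predicates of arity at most $5$ other than $R_{023}$, $R_{124}$, and their bit-flips. For these exceptions, $\ell(R)=2$ and $u(R)=3$. As noted there, $R_{023}$ is also connected to the arity-$4$ classification of Brakensiek, Guruswami, and Putterman~\cite{BGP26a}. This leaves the following question.

\begin{center}
\emph{Is the cubic upper bound tight for $R_{023}$ or for $R_{124}$?}
\end{center}

\subsection{Our results}

We show that in both cases the cubic bound can be improved by a polynomial factor.

\begin{theorem}\label{thm:main}
Let $R\in\{R_{023},R_{124}\}$. The following hold, with negated variables, constants, and repeated variables allowed in constraints.
\begin{enumerate}
\item $\Omega(n^2)\le\NRD_n(R)\le\CL_n(R)\le O(n^{13/5})$.
\item There is a deterministic polynomial-time algorithm that, given an instance of $\CSP(R)$ on $n$ variables, returns an equivalent subinstance with $O(n^{13/5})$ constraints.
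\end{enumerate}
\end{theorem}

The lower bound is the one in~\cite{SV26b}; the upper bounds and the algorithm are new. Together with the classification in~\cite{SV26b}, the theorem decides which integer exponents each symmetric predicate of arity at most $5$ attains.

\begin{corollary}\label{cor:classification}
Let $R$ be a non-trivial symmetric Boolean predicate of arity at most $5$, and let $k\ge2$ be an integer. If $\ell(R)\ge k$, then $\NRD_n(R)=\Omega(n^k)$. Otherwise, $\NRD_n(R)=O(n^{k-2/5})$.
\end{corollary}

Thus $u(R)$ can overestimate the exponent of a symmetric predicate, and $5$ is the smallest arity at which this happens. A classical set system shows that $\ell(R)$ can underestimate it at arity $7$; see Proposition~\ref{prop:seven}.

\paragraph{Upper bounds via equations modulo $9$.}
Let $e_j$ denote the $j$th elementary symmetric polynomial in the five arguments of a constraint. Each exceptional predicate is defined by an equation
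\[
e_2+(\text{affine terms})\pm3e_3\equiv0\pmod 9.
\]
The polynomial method of~\cite{JP19,CJP20} discards a constraint whose equation is a linear combination of other equations. Counting monomials then gives $O(n^3)$. We make use of one more fact: modulo $3$ the equation is quadratic, so multiplying it by a variable gives another valid equation of degree at most $3$. Because $e_3$ has coefficient $\pm3$, identities modulo $3$ are enough to rewrite it.

\paragraph{Rewriting through a random set.}
Let $B$ contain each variable independently with probability $p$. Suppose that a pair of variables $x,y$ lies in a constraint whose other three variables are in $B$. Its quadratic equation replaces $xy$ by lower-degree terms and monomials that contain a variable of $B$. Applying this twice replaces a cubic monomial by monomials with two variables in $B$, and there are about $p^2n^3$ of those. In the simplest case, this is possible for all but about $n^2/p^3$ constraints. The choice $p=n^{-1/5}$ balances the two quantities at $n^{13/5}$.

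When many constraints share three variables, the monomial $xy$ may not be replaceable on its own. Most of the proof deals with this difficulty, using the form of $e_3$ and cancellation along cycles of constraints.

\paragraph{Relation to earlier techniques.}
The quadratic equations modulo $3$ define the relaxations with weight sets $\{0,2,3,5\}$ and $\{1,2,4,5\}$, which are already used in~\cite[Section~3.3]{SV26b}. Brakensiek and Guruswami~\cite{BG25} obtained fractional upper exponents by combining a polynomial representation with a dimension bound forced by local linear relations. Brakensiek, Conlon, Guruswami, He, Nie, Sankar, and Yu~\cite{BCG26} developed this approach using $2$-query locally decodable and locally correctable codes. They beat the polynomial-method bound for the non-symmetric predicate BoolBCK, and they also obtain the exponent $13/5$, up to logarithmic factors, for a different predicate derived from it.

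In our setting the local relations are quadratic and have ten leading monomials. Our sampling step adapts the argument of Katz and Trevisan~\cite{KT00} for locally decodable codes. The cleaning step in Lemma~\ref{lem:local} is a simple ordered variant of F\"uredi's delta-system method~\cite{Fur83}.

\subsection{Organization}
Section~\ref{sec:prelims} fixes notation and translates instances into hypergraphs. Section~\ref{sec:algorithm} gives the equations and the sparsification algorithm. Section~\ref{sec:upper} bounds the number of constraints that the algorithm keeps. Section~\ref{sec:lower} recalls the quadratic lower bound and presents the arity-$7$ example. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries and notation}\label{sec:prelims}

\subsection{Basic notation}

Let $[5]=\{1,\dots,5\}$. We abbreviate subsets of $[5]$ by strings, so that $123$ stands for $\{1,2,3\}$.

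Let $V=V_1\sqcup\dots\sqcup V_5$ be a finite set of vertices. An \emph{edge} is a set $g=\{g_1,\dots,g_5\}$ with $g_i\in V_i$. For $P\subseteq[5]$, put $g_P=\{g_i:i\in P\}$. Edges $f$ and $g$ \emph{agree on $P$} if $f_P=g_P$. An \emph{ordered $5$-graph} $G$ is a set of edges with a linear order, which its subsets inherit. We write $G_{<f}$ for the set of edges earlier than $f$, and $G_{\le f}=G_{<f}\cup\{f\}$. For $B\subseteq V$, the set of edges of $G$ contained in $B$ is denoted by $G[B]$.

Each vertex $v$ has an indeterminate $z_v$. For $A\subseteq V$, define
\[
z_A=\prod_{v\in A}z_v
\qquad\text{and}\qquad
e_j(A)=\sum_{T\subseteq A,\ |T|=j}z_T .
\]

\subsection{CSPs}

Two instances are \emph{equivalent} if the same assignments satisfy them. A relation is \emph{non-trivial} if it accepts some tuple and rejects some tuple. Its \emph{bit-flip} is obtained by complementing every accepted tuple, and has the same non-redundancy.

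\paragraph{Literals, constants, and repetitions.}
We work in the literal model of~\cite{SV26b}, so our upper bounds also apply to the positive and simple positive models considered there. For an arity-$5$ instance on variables $x_1,\dots,x_n$, take
\[
V_i=\{i\}\times\{x_1,\neg x_1,\dots,x_n,\neg x_n,0,1\},
\qquad\text{so that } |V|=10n+10.
\]
We identify the constraint with arguments $(\lambda_1,\dots,\lambda_5)$ with the edge $\{(i,\lambda_i):i\in[5]\}$. An assignment to $x_1,\dots,x_n$ gives a point $z\in\{0,1\}^V$, in which $z_{(i,\lambda)}$ is the value of $\lambda$. The assignment satisfies the constraint $f$ exactly when $\sum_{v\in f}z_v\in\W(R)$.

\section{Sparsifying the exceptional arity-5 predicates}\label{sec:algorithm}

Throughout this section and the next, fix $R\in\{R_{023},R_{124}\}$.

\subsection{Defining equations}

For an edge $f$, let
\begin{equation}\label{eq:F}
F_f=\begin{cases}
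e_2(f)+4e_1(f)+3e_3(f)&\text{if }R=R_{023},\\
e_2(f)-e_1(f)+1-3e_3(f)&\text{if }R=R_{124}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:equation}
For every $z\in\{0,1\}^V$, we have $F_f(z)\equiv0\pmod 9$ if and only if $\sum_{v\in f}z_v\in\W(R)$.
\end{lemma}

\begin{proof}
If $z$ has weight $w$ on $f$, then $e_j(f)$ evaluates to $\binom wj$. The integer values of $F_f$ are therefore as follows.
\[
\begin{array}{c|rrrrrr}
w&0&1&2&3&4&5\\\hline
R_{023}&0&4&9&18&34&60\\
R_{124}&1&0&0&-2&-9&-24
\end{array}
\]
The multiples of $9$ occur exactly at the accepted weights.
\end{proof}

\subsection{The sparsification algorithm}

Let $\cA$ be the additive group of multilinear polynomials of degree at most $3$ in $(z_v)_{v\in V}$ over $\Z/9\Z$. Let $\cA_{\le2}$ be the subgroup of polynomials of degree at most $2$. By~\eqref{eq:F}, we have $3F_g\in\cA_{\le2}$. Hence $3z_vF_g$, multilinearized by the rule $z_v^2=z_v$, belongs to $\cA$.

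\begin{definition}[Consequences and independence]
For a set $G$ of edges, let $M(G)$ be the subgroup of $\cA$ generated by
\[
\{F_g:g\in G\}\ \cup\ \{3z_vF_g:g\in G,\ v\in V\}.
\]
An ordered $5$-graph $H$ is \emph{independent} if $F_f\notin M(H_{<f})$ for every $f\in H$.
\end{definition}

The algorithm starts with $H=\emptyset$ and reads the constraints in any order. It appends the current constraint $f$ to $H$ if $F_f\notin M(H)$, and discards it otherwise.

\begin{lemma}\label{lem:sound}
The output of the algorithm is independent and is equivalent to the input. Moreover, every chain of $R$-constraints is independent.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:equation}, every polynomial in $M(G)$ vanishes on each assignment satisfying $G$. So if $F_f\in M(G)$, then the constraints in $G$ imply $f$. This shows that chains are independent and that each discarded constraint is implied by the output. The output is independent by construction.
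\end{proof}

\paragraph{Implementation.}
The test $F_f\in M(H)$ asks whether a linear system over $\Z/9\Z$ is solvable. The system has $O(n^3)$ equations and $O(n|H|)$ unknowns, so it can be solved in polynomial time, for instance by Smith normal form. The algorithm is therefore deterministic and runs in polynomial time. Randomness enters only in its analysis.

\section{Upper Bound}\label{sec:upper}

In this section we show that an independent ordered $5$-graph has $O(|V|^{13/5})$ edges. The proof has three ingredients. Section~\ref{subsec:reducible} defines when the cubic term of an edge can be rewritten, and gives four sufficient conditions. Section~\ref{subsec:local} shows that these conditions cover all but quadratically many edges. Section~\ref{subsec:sampling} uses a random vertex set to place the rewritten terms in one small space. We combine them in Section~\ref{subsec:mainproof}.

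\subsection{Reducible edges}\label{subsec:reducible}

Terms of degree at most $2$ will cost only $O(|V|^2)$ in the final count. We can therefore track just the leading terms, by working in the commutative graded algebra
\[
\Lambda=\F_3[z_v:v\in V]\big/(z_v^2:v\in V).
\]
Its degree-$j$ part $\Lambda_j$ has basis $\{z_T:|T|=j\}$. For a set $G$ of edges, let $J(G)$ be the ideal of $\Lambda$ generated by $\{e_2(g):g\in G\}$.

\begin{definition}[Reducible edge]\label{def:reducible}
Let $f$ be an edge of an ordered $5$-graph $G$. Let $Y$ be the set of vertices outside $f$ that lie in an edge of $G_{<f}$. Define:
\begin{itemize}
\item $J=J(G_{<f})$;
\item $\fb$, the ideal of $\Lambda$ generated by $\{z_y:y\in Y\}$;
\item $\cT$, the span of the cubic monomials $z_T$ with $T$ contained in an edge of $G_{<f}$.
\end{itemize}
The edge $f$ is \emph{reducible in $G$} if $e_3(f)\in J+\fb^2+\cT$, and \emph{irreducible in $G$} otherwise.
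\end{definition}

Adding edges to $G$ can only enlarge $J$, $\fb$, and $\cT$. Thus an edge that is reducible in a subset of $G$ is reducible in $G$.

The sufficient conditions use the following terms, with $f$ and $G$ as in Definition~\ref{def:reducible}.
\begin{itemize}
\item A set $P\subsetneq[5]$ is a \emph{trace} if $g\cap f=f_P$ for some $g\in G_{<f}$.
\item A quadratic form is \emph{small} if it lies in $J+\fb$.
\item Let $P,P'\subseteq[5]$ be triples with $|P\cap P'|=1$. Regard each $g\in G$ as an edge joining the nodes $g_P$ and $g_{P'}$. This gives a bipartite graph, which is simple because $P\cup P'=[5]$. We say that $f$ \emph{closes a $(P,P')$-cycle} if it lies on a cycle of this graph whose other edges are all earlier than $f$.
\end{itemize}
When $f$ is fixed, we abbreviate $z_{f_i}$ to $z_i$.

\begin{lemma}\label{lem:reductions}
Let $f\in G$ satisfy $e_2(f)\in J$. Then $f$ is reducible in $G$ if any of the following holds, up to a permutation of the coordinates.
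\begin{enumerate}[label=(\alph*)]
\item The set $1234$ is a trace.
\item All ten pairs are traces.
\item The set $123$ is a trace, and $z_4z_5$ is small.
\item The pairs $24$ and $25$ are traces, every earlier edge containing $f_1$ and $f_3$ also contains $f_2$, and $f$ closes a $(123,145)$-cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\equiv$ for congruence modulo the subspace $J+\fb^2+\cT$. We begin with three observations.

First, let $P$ be a trace, witnessed by an earlier edge $g=f_P\cup A$ with $A\subseteq Y$. Then $e_2(g)=e_2(f_P)+e_1(A)e_1(f_P)+e_2(A)$. With $\beta_P=e_1(A)\in\fb$, this gives
\begin{equation}\label{eq:rewrite}
e_2(f_P)+\beta_P\,e_1(f_P)\in J+\fb^2 .
\end{equation}
In particular, $e_2(f_P)$ is small. Since $J+\fb^2$ is an ideal, \eqref{eq:rewrite} may be multiplied by any element of $\Lambda$.

Second, the product of an element of $\fb$ and a small form lies in $J+\fb^2$, and so is congruent to $0$.

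Third, $z_i^2=0$ implies $e_3(f)=e_3(f\setminus\{f_i\})+z_ie_2(f)$. As $e_2(f)\in J$, we get
\begin{equation}\label{eq:drop}
e_3(f)\equiv e_3(f\setminus\{f_i\})\qquad\text{for every }i\in[5].
\end{equation}

\smallskip
\emph{Case (a).} By~\eqref{eq:drop}, $e_3(f)\equiv e_3(f_{1234})$, which lies in $\cT$.

\smallskip
\emph{Case (b).} Every product $z_iz_j$ is small. For distinct $i,j,k$, equation~\eqref{eq:rewrite} gives
\[
z_iz_jz_k\equiv-\beta_{\{i,j\}}(z_iz_k+z_jz_k)\equiv0 .
\]
Summing over all triples gives $e_3(f)\equiv0$.

\smallskip
\emph{Case (c).} Put $a=z_1+z_2+z_3$ and $q=e_2(f_{123})$. Since $z_1z_2z_3\in\cT$, applying~\eqref{eq:drop} with $i=5$ and with $i=4$ gives $e_3(f)\equiv z_4q$ and $e_3(f)\equiv z_5q$. Adding these and using~\eqref{eq:rewrite}, we obtain
\[
2e_3(f)\equiv(z_4+z_5)q\equiv-\beta_{123}\,a(z_4+z_5).
\]
The form $a(z_4+z_5)=e_2(f)-q-z_4z_5$ is small, so the right-hand side is congruent to $0$. Since $2$ is invertible in $\F_3$, we have $e_3(f)\equiv0$.

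\smallskip
\emph{Case (d).} For an edge $g$, let $s(g)=(z_{g_2}+z_{g_3})(z_{g_4}+z_{g_5})$. Then
\[
e_2(g)=e_2(g_{123})+e_2(g_{145})+s(g).
\]
Let $f=g^{0},g^{1},\dots,g^{2m-1}$ be the edges of the cycle in cyclic order. Consecutive edges agree alternately on $123$ and on $145$, so all of them contain $f_1$. In the alternating sum around the cycle, the contribution of each node cancels. Hence
\begin{equation}\label{eq:cycle}
\sum_{j=0}^{2m-1}(-1)^js(g^{j})=\sum_{j=0}^{2m-1}(-1)^je_2(g^{j})\in J .
\end{equation}

We claim that $z_2s(g)\equiv0$ for every $g=g^j$ with $j\ge1$. If $g_3=f_3$, then $g_2=f_2$ by hypothesis. All monomials of $z_2s(g)$ are then supported in $g$, so $z_2s(g)\in\cT$.

Suppose instead that $g_3\in Y$. Either $g_2\in Y$, or $g_2=f_2$ and $z_2z_{g_2}=0$. In both cases $z_2(z_{g_2}+z_{g_3})=\beta z_2$ for some $\beta\in\fb$, and thus
\[
z_2s(g)=\beta\,(z_2z_{g_4}+z_2z_{g_5}).
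\]
The form $z_2z_{g_4}$ is small: either $g_4\in Y$, or $g_4=f_4$ and we use the trace $24$. The trace $25$ shows in the same way that $z_2z_{g_5}$ is small. This proves the claim.

Multiplying~\eqref{eq:cycle} by $z_2$ now gives $z_2z_3(z_4+z_5)=z_2s(f)\equiv0$. The two neighbours of $f$ on the cycle show that $z_1z_2z_3$ and $z_1z_4z_5$ lie in $\cT$. Finally, comparing coefficients gives the identity
\[
e_3(f)=(z_2+z_3)e_2(f)+z_1z_4z_5-z_1z_2z_3-z_2z_3(z_4+z_5).
\]
Every term on the right is congruent to $0$.
\end{proof}

\subsection{Counting irreducible edges}\label{subsec:local}

We next show that one of the four conditions must occur once the number of edges exceeds a large constant times the square of the number of vertices.

\begin{lemma}\label{lem:local}
There is an absolute constant $C$ such that every ordered $5$-graph on $k$ vertices has at most $Ck^2$ irreducible edges.
\end{lemma}

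\begin{proof}
Let $\varepsilon=1/200$ and $C=\varepsilon^{-32}$. We prove that every ordered $5$-graph $G$ on $k$ vertices with $|G|>Ck^2$ has a reducible edge. Reducibility is preserved when edges are added, so applying this statement to the set of irreducible edges proves the lemma. For the same reason, we may replace $G$ by a subset during the proof.

\paragraph{Cleaning.}
Call $P\subsetneq[5]$ \emph{injective} if the map $g\mapsto g_P$ is injective on $G$. Call it \emph{crowded} if this map takes at most $\varepsilon|G|$ values. While some $P$ is neither, keep one edge for each value of $g_P$ and delete the rest. This retains more than an $\varepsilon$ fraction of the edges, and $P$ stays injective from then on.

There are $31$ proper subsets of $[5]$, so the process stops within $31$ steps. At that point every proper subset is injective or crowded, and $|G|>\varepsilon^{31}Ck^2=k^2/\varepsilon$. In particular, every pair is crowded.

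\paragraph{Choosing an edge.}
Call $g\in G$ \emph{supported} if, for each crowded $P$, at least two earlier edges agree with $g$ on $P$. At most $31\cdot2\varepsilon|G|=62\varepsilon|G|$ edges are unsupported. We choose an edge $f$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each crowded $P$, some earlier supported edge agrees with $f$ on $P$.
\item For all crowded triples $P,P'$ with $|P\cap P'|=1$, the edge $f$ closes a $(P,P')$-cycle.
\item The form $e_2(f)$ is a linear combination of the forms $e_2(g)$ with $g\in G_{<f}$.
\end{enumerate}

An edge violating (i) is unsupported, or is the first supported edge with its projection onto some crowded $P$. There are at most $(62+31)\varepsilon|G|$ such edges. For each of the at most $15$ choices of $\{P,P'\}$ in (ii), the edges that close no cycle form a forest on at most $2\varepsilon|G|$ nodes. So at most $30\varepsilon|G|$ edges violate (ii). The edges violating (iii) have linearly independent quadratic forms, so there are at most $k^2\le\varepsilon|G|$ of them. Since $124\varepsilon<1$, a suitable $f$ exists.

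By (iii), Lemma~\ref{lem:reductions} applies to $f$. Assume for contradiction that $f$ is irreducible.

\paragraph{The traces of $f$.}
A trace is not injective, so it is crowded. Conversely, by (i), every crowded set is contained in a trace. A crowded set of size $4$ would thus be a trace, which condition (a) rules out. Therefore no two edges of $G$ share four vertices, and the crowded triples are exactly the traces of size $3$. We use two further facts.

\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} A pair that is not a trace lies in exactly one crowded triple.
\item\label{T2} If the triple $[5]\setminus\{i,j\}$ is crowded, then $z_iz_j$ is not small. In particular, $\{i,j\}$ is not a trace.
\end{enumerate}

Fact \ref{T2} follows from the failure of condition (c). To prove \ref{T1}, take a pair that is not a trace, say $12$. It is crowded, so it lies in a trace, which must be a triple. Suppose that it lies in two crowded triples, say $123$ and $124$. By (i), an earlier supported edge $g$ agrees with $f$ on $123$, and necessarily $g_4\ne f_4$. There are two edges $h,h'$ earlier than $g$ that agree with $g$ on $124$. No two of $g,h,h'$ share four vertices, so
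\[
h_3\ne f_3,\qquad h'_3\ne f_3,\qquad h_5\ne h'_5 .
\]
One of $h,h'$ avoids $f_5$, and that edge meets $f$ in exactly $\{f_1,f_2\}$. Then $12$ is a trace, a contradiction. This proves \ref{T1}.

\paragraph{Reaching condition (d).}
Since condition (b) fails, \ref{T1} provides a crowded triple. Relabel the coordinates so that it is $123$. By \ref{T2} and \ref{T1}, the pair $45$ lies in exactly one crowded triple. After permuting $1,2,3$, this triple is $145$. Applying \ref{T2} to it shows that $z_2z_3$ is not small and that $23$ is not a trace.

The form $e_2(f_{123})=z_1z_2+z_1z_3+z_2z_3$ is small, so $12$ and $13$ cannot both be traces. After exchanging $2$ and $3$ if necessary, $13$ is not a trace. By \ref{T1}, we have established that
\begin{equation}\label{eq:only}
\text{no crowded triple other than $123$ and $145$ contains $13$, $23$, or $45$.}
\end{equation}

By~\eqref{eq:only}, neither $34$ nor $35$ lies in a crowded triple, so both are traces by \ref{T1}. By \ref{T2}, their complements $125$ and $124$ are not crowded. Together with~\eqref{eq:only}, this shows that neither $24$ nor $25$ lies in a crowded triple. Hence $24$ and $25$ are traces.

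The only trace containing $13$ is $123$, so every earlier edge containing $f_1$ and $f_3$ contains $f_2$. By (ii), $f$ closes a $(123,145)$-cycle. Condition (d) therefore holds, contradicting the assumption that $f$ is irreducible.
\end{proof}

\subsection{Sampling a common set of vertices}\label{subsec:sampling}

In a large hypergraph, the space $\fb^2+\cT$ may contain almost all cubic monomials. To make reducibility useful, we apply Lemma~\ref{lem:local} inside a small random vertex set. The conclusion then transfers to edges outside that set.

\begin{lemma}\label{lem:sampling}
Let $H$ be an ordered $5$-graph with $N$ edges on a set $V$ of $\nu\ge1$ vertices. There are a subset $E\subseteq H$ and a subspace $U\subseteq\Lambda_3$ such that
\[
e_3(f)\in J(H_{<f})+U\qquad\text{for every }f\in H\setminus E,
\]
and
\[
|E|+\dim U\le(2C+2)\nu^{13/5}+50N\nu^{-1/5}.
\]
\end{lemma}

\begin{proof}
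Let $p=\nu^{-1/5}$, and let $B\subseteq V$ contain each vertex independently with probability $p$. Since $p\nu\ge1$, we have $\mathbb E\bigl[|B|^2\bigr]\le p^2\nu^2+p\nu\le2p^2\nu^2$.

Let $E$ be the set of edges $f\in H$ that are irreducible in $H[B\cup f]$. Let $U$ be spanned by the cubic monomials $z_T$ such that $|T\cap B|\ge2$ or $T$ is contained in an edge of $H$ that meets $B$.

Take $f\notin E$, and consider Definition~\ref{def:reducible} with $G=H[B\cup f]$. Here $Y\subseteq B$, so the cubic part of $\fb^2$ lies in $U$. Every edge of $G$ other than $f$ meets $B$, so $\cT\subseteq U$. Also $J\subseteq J(H_{<f})$. All these spaces are graded, so $e_3(f)\in J(H_{<f})+U$.

It remains to bound the sizes. For a fixed edge $f$, the distribution of $B\cup f$ equals the distribution of $B$ conditioned on $f\subseteq B$. Thus
\[
p^5\Pr[f\in E]=\Pr\bigl[f\subseteq B\text{ and $f$ is irreducible in }H[B]\bigr].
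\]
Summing over $f\in H$ and applying Lemma~\ref{lem:local} to $H[B]$ gives
\[
\mathbb E\bigl[|E|\bigr]\le p^{-5}\,C\,\mathbb E\bigl[|B|^2\bigr]\le2C\nu^2p^{-3}=2C\nu^{13/5}.
\]
At most $\nu|B|^2$ triples have two or more vertices in $B$. Each edge contains ten triples and meets $B$ with probability at most $5p$. Hence
\[
\mathbb E[\dim U]\le2p^2\nu^3+50pN=2\nu^{13/5}+50N\nu^{-1/5}.
\]
Choose $B$ so that $|E|+\dim U$ is at most its expectation.
\end{proof}

\subsection{Main NRD upper bound proof}\label{subsec:mainproof}

We now pass from leading terms over $\F_3$ back to the equations over $\Z/9\Z$.

\begin{theorem}\label{thm:independent}
Every independent ordered $5$-graph on $\nu$ vertices has $O(\nu^{13/5})$ edges.
\end{theorem}

\begin{proof}
Let $H$ be independent, with $N$ edges. Since $N\le\nu^5$, we may assume that $\nu\ge100^5$. Take $E$ and $U$ from Lemma~\ref{lem:sampling}.

Multiplying coefficients by $3$ defines an injective homomorphism of additive groups $\iota\colon\Lambda_3\to\cA$. For any set $G$ of edges, the space $J(G)\cap\Lambda_3$ is spanned by the forms $z_ve_2(g)$ with $v\in V$ and $g\in G$. By~\eqref{eq:F}, the polynomials $\iota(z_ve_2(g))$ and $3z_vF_g$ have the same cubic terms in $\cA$. Therefore
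\begin{equation}\label{eq:lift}
\iota\bigl(J(G)\cap\Lambda_3\bigr)\subseteq M(G)+\cA_{\le2}.
\end{equation}

Let $K=\cA_{\le2}+\iota(U)$. There are at most $\nu^2$ multilinear monomials of degree at most $2$, so $K$ is a $3$-group of order at most $3^{2\nu^2+\dim U}$.

Let $f\in H\setminus E$. By~\eqref{eq:F}, $F_f$ differs from $\pm\iota(e_3(f))$ by an element of $\cA_{\le2}$. Lemma~\ref{lem:sampling} and~\eqref{eq:lift} thus let us write
\[
F_f=\mu+\kappa\qquad\text{with }\mu\in M(H_{<f})\text{ and }\kappa\in K.
\]
The element $\kappa=F_f-\mu$ lies in $M(H_{\le f})$. By independence, it does not lie in $M(H_{<f})$. Hence
\[
M(H_{<f})\cap K\subsetneq M(H_{\le f})\cap K .
\]

As $f$ runs through $H$ in order, the groups $M(H_{\le f})\cap K$ form an increasing sequence of subgroups of $K$. Each strict increase multiplies the order by at least $3$. It follows that $|H\setminus E|\le2\nu^2+\dim U$, and so
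\[
N\le2\nu^2+(2C+2)\nu^{13/5}+50N\nu^{-1/5}.
\]
The last term is at most $N/2$. Thus $N\le(4C+8)\nu^{13/5}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
An instance on $n$ variables is a set of edges on $\nu=10n+10$ vertices. By Lemma~\ref{lem:sound}, every chain is independent, so Theorem~\ref{thm:independent} gives $\NRD_n(R)\le\CL_n(R)=O(n^{13/5})$. By the same lemma, the polynomial-time algorithm of Section~\ref{sec:algorithm} returns an equivalent subinstance that is independent. This subinstance therefore has $O(n^{13/5})$ constraints.
\end{proof}

\section{Lower Bound}\label{sec:lower}

For completeness, we recall why the quadratic lower bound of~\cite{SV26b} holds. Each of the constraints $R_{023}(x,y,1,0,0)$ and $R_{124}(x,y,0,0,0)$ is equivalent to $x\vee y$. Place one such constraint on every pair of variables. Setting one pair to $0$ and all other variables to $1$ violates only the constraint on that pair. Hence $\NRD_n(R)\ge\binom n2$ for both predicates, which completes the proof of Theorem~\ref{thm:main}.

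\begin{proof}[Proof of Corollary~\ref{cor:classification}]
The first assertion is the bound $\NRD_n(R)=\Omega(n^{\ell(R)})$ of~\cite{Car22,SV26b}. Now suppose that $\ell(R)<k$. If $R$ is not $R_{023}$, $R_{124}$, or a bit-flip of one of them, then $\NRD_n(R)=\Theta(n^{\ell(R)})=O(n^{k-1})$ by~\cite[Theorem~1.1 and Tables~1--2]{SV26b}. Otherwise $\ell(R)=2$, so $k\ge3$, and Theorem~\ref{thm:main} gives $\NRD_n(R)=O(n^{13/5})=O(n^{k-2/5})$.
\end{proof}

We finish by showing that the restriction on arity matters, both for our argument and for Corollary~\ref{cor:classification}. We use the universal-cube test as described in~\cite[Section~3.1.2]{SV26b}. A failure of the $k$-cube operation on $R$ is a tuple of functions on $\{0,1\}^k$, each a constant, a coordinate, or a negated coordinate, whose value lies outside $R$ at $0^k$ and inside $R$ everywhere else. The integer $\ell(R)$ is the largest $k\ge2$ admitting a failure, or $1$ if there is none. For symmetric $R$, taking Hamming weights in a failure gives a rejected weight $w_0$ and integers $a_1,\dots,a_k$ such that
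\begin{equation}\label{eq:cube}
w_0+\sum_{i\in I}a_i\in\W(R)\qquad\text{for every non-empty }I\subseteq\{1,\dots,k\}.
\end{equation}

The set system in the next proof is the classical projective-geometry example from the theory of restricted intersections; see~\cite{DEF78}.

\begin{proposition}\label{prop:seven}
Let $R$ be the arity-$7$ predicate defined by $e_2-3e_3\equiv0\pmod9$. Then $\W(R)=\{0,1,3,6\}$ and $\ell(R)=2$, while $\NRD_n(R)=\Theta(n^3)$.
\end{proposition}

\begin{proof}
At weights $0,\dots,7$, the polynomial takes the values $0,0,1,0,-6,-20,-45,-84$. This gives $\W(R)$. In a non-redundant instance, no constraint polynomial lies in the additive group generated by the others. These polynomials belong to a group of order $9^{O(n^3)}$, so $\NRD_n(R)=O(n^3)$.

For the lower bound, let $d$ be the largest integer with $2^d-1\le n$, and use one variable for each non-zero vector of $\F_2^d$. Place a constraint on the seven non-zero vectors of each $3$-dimensional subspace. There are $(2^d-1)(2^d-2)(2^d-4)/168=\Omega(n^3)$ constraints, and any two share $0$, $1$, or $3$ variables. Setting exactly the variables of one constraint to $1$ violates that constraint and satisfies all the others.

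The constraint $R(\neg x,\neg y,0,0,0,0,0)$ is equivalent to $x\vee y$, so $\ell(R)\ge2$. Suppose that~\eqref{eq:cube} holds for some $k\ge3$. For each rejected weight $w_0$, the following table lists all unordered pairs $(a,b)$, with $a=b$ allowed, for which $a$, $b$, and $a+b$ lie in $\W(R)-w_0$.
\[
\begin{array}{c|c|c}
w_0&\W(R)-w_0&(a,b)\\\hline
2&\{-2,-1,1,4\}&(-2,1),\ (-1,-1)\\
4&\{-4,-3,-1,2\}&(-3,-1),\ (-3,2)\\
5&\{-5,-4,-2,1\}&(-5,1),\ (-2,-2)\\
7&\{-7,-6,-4,-1\}&(-6,-1)
\end{array}
\]
Every two of $a_1,a_2,a_3$ must form a listed pair. This forces either $w_0=2$ and $a_1=a_2=a_3=-1$, or $w_0=5$ and $a_1=a_2=a_3=-2$. In both cases $w_0+a_1+a_2+a_3=-1$, contradicting~\eqref{eq:cube}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved that $R_{023}$ and $R_{124}$ have non-redundancy and chain length $O(n^{13/5})$, and that equivalent subinstances of this size can be computed in polynomial time. Together with Proposition~\ref{prop:seven}, this shows that neither $t$-balancedness nor the universal-cube criterion gives the correct exponent for every symmetric Boolean predicate.

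The main remaining problem is to close the gap
\[
\Omega(n^2)\le\NRD_n(R)\le O(n^{13/5}),\qquad R\in\{R_{023},R_{124}\}.
\]
Our count includes every cubic monomial with two vertices in the sampled set. Further relations among these monomials could lower the exponent.

A second direction is higher arity. The sampling argument adapts to any fixed arity, but Lemma~\ref{lem:local} uses the intersection patterns of $5$-element sets, and Proposition~\ref{prop:seven} rules out a power saving for general equations of this form in arity $7$. It would be useful to know which symmetric equations over $\Z/p^2\Z$ admit a saving over the bound given by their degree.

\end{document}
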